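# EXPOSED FACES WITHOUT GLOBAL HYPERBOLICITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** We extend the facial exposedness of hyperbolicity cones to two larger classes. For convex sets bounded by analytic functions that are real-rooted only locally, on lines through the interior, every face is amenable and is exposed with quadratic growth on bounded sets. For cones bounded by a log-concave homogeneous polynomial, or having a self-concordant barrier with rational gradient, we prove niceness (hence exposedness) and show that amenability can fail.

## 1. Introduction

Renegar [15, Thm. 23] proved that all faces of hyperbolicity cones are exposed. The strongest published successor known to us is due to Lourenço, Roshchina and Saunderson [10], who proved these cones to be amenable. Amenable cones are nice [8], nice cones are facially exposed [14], and neither implication reverses [9, 16]. Both theorems are proved by way of derivative cones, which require a polynomial all of whose roots are real. A recent counterexample to the generalized Lax conjecture [13] shows that neither theorem can be obtained by slicing the semidefinite cone.

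We weaken the hypothesis in two ways.

First, we ask only that near each boundary point, the boundary lie in the zero set of an analytic function whose *nearby* roots, on lines through the interior, are real. This admits hyperbolicity cones, and also strictly feasible geometric programs and certain infinite-dimensional operator inequalities. We prove that every face is amenable, and that it has an exposing functional which, on bounded sets, grows at least as the square of the distance to the face (Theorem 6). Thus the hypothesis of [10] is weakened and its conclusion is strengthened. The method also carries a Hölder error bound, of the kind Sturm [18] proved for linear matrix inequalities, to these sets (Theorem 7).

Second, we drop real roots altogether. A cone is nice whenever it is bounded by a log-concave homogeneous polynomial, or has a self-concordant barrier with rational gradient (Theorem 8). Here "nice" cannot be improved to "amenable" (Proposition 13).

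The first part rests on the Schwarz–Pick lemma, applied to square roots of eigenvalues. The second rests on the scarcity of monomials that can be comparable to a positive concave function. Its final step is an induction on tangent cones due to Roshchina and Tunçel [16], which we repeat in the form we need.

## 2. Fundamentals

Let $\mathcal E$ be a finite-dimensional Euclidean space, with complexification $\mathcal E_{\mathbb C}$. Throughout, $K\subseteq\mathcal E$ is a closed convex set with non-empty interior $K^\circ$. Faces are non-empty. We write $\Lambda_+$ for the closed hyperbolicity cone of a hyperbolic polynomial $p$, and $\Lambda_{++}$ for its interior.

> A face $F$ is *amenable* if for each bounded set there is $\kappa$ such that $\operatorname{dist}(x,F)\le\kappa\operatorname{dist}(x,K)$ for all $x\in\operatorname{aff}F$ in that set.

> A cone $K$ is *nice* if for each face $F$, every linear functional on $\operatorname{span}F$ that is non-negative on $F$ extends to a linear functional that is non-negative on $K$. (Equivalently, $K^*+F^\perp$ is closed.)

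Our first hypothesis localizes the rigid convexity of Helton and Vinnikov [5].

> The set $K$ is *locally real-rooted* if each $z\in\partial K$ is the center of an open ball $B\subset\mathcal E_{\mathbb C}$ carrying a holomorphic function $f$ that vanishes on $B\cap\partial K$ and satisfies
> $$f(x+\zeta v)\ne0\quad\text{whenever } x\in B\cap K^\circ,\ v\in\mathcal E,\ \zeta\in\mathbb C\setminus\mathbb R,\ x+\zeta v\in B.\tag{1}$$
> The *multiplicity* of $z$ is the least order of vanishing at $z$ of such a function.

Taking $v=0$ shows that $f$ has no zeros in $B\cap K^\circ$.

**Proposition 1.** *The following sets are locally real-rooted.*

(a) *Every hyperbolicity cone $\Lambda_+$.*

(b) *The set $\{x:A(x)\in\Lambda_+\}$, where $A$ is a real-analytic map on $\mathcal E$ taking some value in $\Lambda_{++}$, and $\operatorname{Re}D^2A(\xi)[v,v]\in-\Lambda_+$ for all $v\in\mathcal E$ and all $\xi$ in a complex neighborhood of $\mathcal E$.*

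(c) *The set $\{x\in\mathbb R^d: I+\sum_i x_iA_i\succeq0\}$, where the $A_i$ are self-adjoint trace-class operators on a Hilbert space.*

*Proof.* For (a), take $f=p$; then (1) is [15, Cor. 4].

In (b), the map $A$ is concave with respect to $\Lambda_+$. Hence the set is convex, with interior $A^{-1}(\Lambda_{++})$. Take $f=p\circ A$ on a small ball. For $x,v,\zeta$ as in (1), let $g(t):=A(x+tv)$, and let $\alpha+t\beta$ interpolate $g$ at $\zeta$ and $\bar\zeta$. The vectors $\alpha,\beta$ are real, and
$$g(0)=\alpha+|\zeta|^2\,g[\zeta,\bar\zeta,0].$$
The divided difference on the right is real. By the Hermite–Genocchi formula, it is an average of $g''/2$ over the triangle with vertices $\zeta,\bar\zeta,0$, so it lies in $-\Lambda_+$. Thus $\alpha\in\Lambda_{++}$, and $f(x+\zeta v)=p(\alpha+\zeta\beta)\neq0$ by (a).

For (c), take the Fredholm determinant. The operator is positive definite at interior points, and has a kernel at boundary points. If $M$ is positive definite, $N$ is self-adjoint and $(M+\zeta N)h=0$ with $h\ne0$, then $\langle Mh,h\rangle+\zeta\langle Nh,h\rangle=0$, forcing $\zeta$ to be real. □

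The condition on $D^2A$ holds for
$$A(x)=A_0(x)-\sum_i g_i(\ell_i(x))\,a_i,$$
where $A_0$ and the $\ell_i$ are affine maps, $a_i\in\Lambda_+$, and the $g_i$ are analytic with positive definite Hessians. The choice $\Lambda_+=\mathbb R^n_+$, $g_i=\exp$ gives geometric programming. In particular, locally real-rooted sets need not be semialgebraic.

It matters that (1) concerns all directions $v$. Local hyperbolicity in the sense of Gårding [4] concerns only directions near a fixed one, and does not suffice. Indeed, $x_2(x_2-x_1^3)$ is locally hyperbolic at the origin, yet the origin is a non-exposed face of $\{x:x_2\ge0,\ x_2\ge x_1^3\}$ (cf. [11, Ex. 3.7]).

## 3. Local Eigenvalues

In this section and the next two, $K$ is locally real-rooted.

Fix $z\in\partial K$, of multiplicity $m$, and a function $f$ realizing the multiplicity. Choose $e$ such that $z+e\in K^\circ$ and $\lambda\mapsto f(z-\lambda e)$ vanishes to order exactly $m$ at $0$. By the Weierstrass preparation theorem, there are a small $r>0$ and a complex ball $B'$ centered at $z$ with the following property. For $x\in B'$ and $|\lambda|\le r$, the point $x-\lambda e$ lies in $B$, and the zeros of $\lambda\mapsto f(x-\lambda e)$ in this disc are the roots of a monic polynomial of degree $m$ whose coefficients are holomorphic in $x$. We may assume these roots satisfy $|\lambda|<r$.

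> The $m$ roots are the *eigenvalues* of $x$. The number of them equal to $0$ is denoted $\operatorname{null}(x)$.

Thus $\operatorname{null}(z)=m$. The condition $\operatorname{null}(x)\ge k$ says that the $k$ lowest coefficients vanish, so it is subject to the identity theorem.

Shrink $B'$ so that $x+re\in K^\circ$ and $x-re\notin K$ for all real $x\in B'$. By (1), the eigenvalues of a real point are then real. We write them as $\lambda_1(x)\le\dots\le\lambda_m(x)$. For $x$ near $z$ and $t$ small, $\lambda_j(x+te)=\lambda_j(x)+t$.

**Lemma 2.** *Let $x\in B'$ be real.*

(a) *For $-r\le\lambda\le r$, we have $x-\lambda e\in K$ iff $\lambda\le\lambda_1(x)$, and $x-\lambda e\in K^\circ$ iff $\lambda<\lambda_1(x)$.*

(b) *If $x\in K$, $y\in\mathcal E$ and $x+iy\in B'$, then all eigenvalues of $x+iy$ have non-negative real part.*

(c) *The functions $\lambda_j$ are Lipschitz near $z$.*

*Proof.* The segment from $x+re$ to $x-re$ runs through $K^\circ$, where $f\ne0$, until it meets $\partial K$, where $f=0$. It then leaves $K$. This gives (a).

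If an eigenvalue $\lambda$ of $x+iy$ had negative real part, then $x-(\operatorname{Re}\lambda)e\in K^\circ$ and
$$f\big(x-(\operatorname{Re}\lambda)e+i(y-(\operatorname{Im}\lambda)e)\big)=0,$$
contrary to (1). This gives (b).

Part (c) is an instance of Bronshtein's theorem [2] (see also [6]): the ordered roots of a monic real-rooted polynomial with real-analytic coefficients are locally Lipschitz in the parameters. □

The next proposition takes over the role played by derivative cones.

**Proposition 3.** *Let $1\le k\le m$. Assume $x_\nu\to x$ and $y_\nu\to y$ in $\mathcal E$, where $x_\nu\in K^\circ$, and where $x+ty\in B'$ for all complex $|t|\le1$. Let $0<\delta_\nu\le1$, and assume one of the following:*

(i) *$x_\nu+ty_\nu\in K$ for $-\delta_\nu\le t\le\delta_\nu$, and $\lambda_k(x_\nu)=o(\delta_\nu^2)$;*

(ii) *$x_\nu+ty_\nu\in K$ for $-\delta_\nu\le t\le1$, and $\lambda_k(x_\nu)=o(\delta_\nu)$.*

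*Then $\operatorname{null}(x+ty)\ge k$ for all $|t|\le1$.*

When $x=z$ and (i) holds, scaling $y$ removes the assumption on its size. The conclusion then holds for small $t$.

Two classical facts go into the proof. Let $D$ be the open unit disc, $D^+$ its upper half, and $\sigma_j$ the elementary symmetric polynomial of degree $j$.

**Lemma 4.** *If $r_1,\dots,r_m$ have positive real parts, then so does $\sigma_j(r)/\sigma_{j-1}(r)$ for $1\le j\le m$.*

*Proof.* By the Gauss–Lucas theorem, $q(s):=\prod_i(s+r_i)$ and its non-constant derivatives have all roots in the open left half-plane. For $0\le l<m$, the quotient $q^{(l+1)}(0)/q^{(l)}(0)$ is the sum of $-1/s$ over the roots $s$ of $q^{(l)}$, and so has positive real part. Finally, $q^{(l)}(0)=l!\,\sigma_{m-l}(r)$. □

**Lemma 5.** *For each $t\in D^+$ there is a constant $C(t)$ with the following property. Let $0<\delta\le1$, and let $h$ be holomorphic with positive real part on $\Omega$.*

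(i) *If $\Omega=\delta D\cup D^+$, then $|h(t)|\le C(t)\,|h(0)|/\delta$.*

(ii) *If $\Omega=D\setminus(-1,-\delta]$, then $|h(t)|\le C(t)\,|h(0)|/\sqrt\delta$.*

*Proof.* By the Schwarz–Pick lemma, on any simply connected subdomain of $\Omega$, the function $\log|h|$ is 1-Lipschitz for the hyperbolic metric of that subdomain (curvature $-1$). On $\delta D$, this gives $|h(u)|\le3|h(0)|$ when $|u|=\delta/2$.

The map $u\mapsto 2u/(1+u^2)$ takes $D^+$ conformally onto the upper half-plane. It shows that for $0<\eta\le3/4$, the distance in $D^+$ from $i\eta$ to a fixed point is at most $\log(1/\eta)$ plus a constant. For (i), use $\eta=\delta/2$. For (ii), apply the same estimate to $u\mapsto h(-u^2)$ on $D^+$, with $\eta=\sqrt{\delta/2}$. □

*Proof of Proposition 3.* Take $\nu$ large, and let $\Omega$ be the domain in the corresponding part of Lemma 5, with $\delta=\delta_\nu$.

For $t\in\Omega$, no eigenvalue of $x_\nu+ty_\nu$ lies in $(-\infty,0]$. For real $t$, this is because $x_\nu+ty_\nu\in K^\circ$. For non-real $t$, such an eigenvalue $\lambda$ would give $f((x_\nu-\lambda e)+ty_\nu)=0$ with $x_\nu-\lambda e\in K^\circ$, contrary to (1).

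Hence the principal square roots $r_1(t),\dots,r_m(t)$ of the eigenvalues have positive real parts. Their symmetric functions $s_j(t):=\sigma_j(r(t))$ are holomorphic on $\Omega$, as the power sums are given by contour integrals. By Lemma 4, we may apply Lemma 5 to $s_j/s_{j-1}$.

Assume $j>m-k$. Every set of $j$ indices then contains an index that is at most $k$, so
$$s_j(0)\le k\sqrt{\lambda_k(x_\nu)}\;s_{j-1}(0).$$
Under either hypothesis, Lemma 5 shows that $s_j(t)/s_{j-1}(t)\to0$ as $\nu\to\infty$, for each fixed $t\in D^+$. The eigenvalues are bounded, so $s_j(t)\to0$ for all $j>m-k$. Consequently, at least $k$ of the $r_i(t)$ tend to $0$.

Thus $\operatorname{null}(x+ty)\ge k$ for $t\in D^+$. The identity theorem extends this to $|t|\le1$. □

## 4. Faces Exposed Quadratically

**Theorem 6.** *Assume $K$ is locally real-rooted, and let $F$ be a proper face.*

(a) *$F$ is amenable.*

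(b) *There is an affine functional $\ell$, vanishing on $F$, such that for each bounded set there is $\kappa>0$ with*
$$\operatorname{dist}(x,F)^2\le\kappa\,\ell(x)\quad\text{for all }x\in K\text{ in that set}.$$

*In particular, $\ell$ exposes $F$.*

For a cone, homogeneity turns (b) into $\operatorname{dist}(x,F)^2\le\kappa\|x\|\,\ell(x)$ for all $x\in K$. Part (b) does not follow from amenability: the cone $\{(x_1^4+x_2^4)^{1/4}\le x_3\}$ is amenable, but violates (b) at the ray through $(1,0,1)$. Quadratic estimates of this kind are known for symmetric cones; see [8] and [3].

*Proof of (a).* Otherwise there is a bounded sequence $x_\nu\in(\operatorname{aff}F)\setminus F$ with
$$\operatorname{dist}(x_\nu,K)=o(\operatorname{dist}(x_\nu,F)).$$
We may assume $x_\nu\to z$. Then $z\in K\cap\operatorname{aff}F=F$. We use the eigenvalues at $z$. Let $B''$ be a sufficiently small ball about $z$, of radius less than a quarter that of $B'$.

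We first argue as in [15, Thm. 26]. Let $k$ be the minimum of $\operatorname{null}$ on $F\cap B''$, attained at $w$. By the identity theorem, $\operatorname{null}\ge k$ throughout $B'\cap\operatorname{aff}F$. If $u\in F\cap B''$ has $\operatorname{null}(u)=k$, then nearby points of $\operatorname{aff}F$ have $k$ zero eigenvalues and $m-k$ positive ones, and so lie in $F$. Hence such a point $u$ belongs to $\operatorname{relint}F$. In particular, $w$ does.

Let $u_\nu$ be the point at which the segment from $x_\nu$ to $w$ enters $F$. It lies on the relative boundary, so $\operatorname{null}(u_\nu)\ge k+1$. We may assume $u_\nu\to u$.

By Lemma 2, $x_\nu+\epsilon_\nu e\in K$, where $\epsilon_\nu>0$ is a fixed multiple of $\operatorname{dist}(x_\nu,K)$. Put
$$x_\nu':=u_\nu+\epsilon_\nu e,\qquad y_\nu:=w-u_\nu,\qquad \delta_\nu:=\min\Big\{1,\frac{\|u_\nu-x_\nu\|}{\|w-u_\nu\|}\Big\}.$$
Then $x_\nu'\in K^\circ$. For $-\delta_\nu\le t\le1$, the point $x_\nu'+ty_\nu$ lies between $x_\nu+\epsilon_\nu e$ and $w+\epsilon_\nu e$, and hence in $K$. Moreover, $\delta_\nu$ is at least a fixed multiple of $\operatorname{dist}(x_\nu,F)$, so
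$$\lambda_{k+1}(x_\nu')=\epsilon_\nu=o(\delta_\nu).$$
Proposition 3(ii), at $t=1$, gives $\operatorname{null}(w)\ge k+1$. This is a contradiction. □

*Proof of (b).* Choose $z\in\operatorname{relint}F$, let $W:=\operatorname{span}(F-z)$, and use the eigenvalues at $z$. Their sum $\mu$ is holomorphic, and real at real points. Write
$$\mu(z+y)=s(y)+q(y)+O(\|y\|^3),$$
with $s$ linear and $q$ quadratic. Define $\ell(x):=s(x-z)$.

Since $\mu\ge0$ on $K$ near $z$, convexity gives $\ell\ge0$ on $K$. As $z\in\operatorname{relint}F$, it follows that $s$ vanishes on $W$. By Lemma 2(b), $\operatorname{Re}\mu(z+ity)\ge0$ for small real $t$, so $q\le0$. Thus
$$0\le\mu(z+y)\le s(y)+O(\|y\|^3)\qquad\text{for small }y\text{ with }z+y\in K.\tag{2}$$

We claim there is $c>0$ such that $s(y)\ge c\|y\|^2$ for all small $y\in W^\perp$ with $z+y\in K$. Otherwise, there are such vectors $y_\nu\to0$ with $s(y_\nu)=o(\|y_\nu\|^2)$ and $y_\nu/\|y_\nu\|\to y\in W^\perp$. Let
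$$\delta_\nu:=\tfrac12\|y_\nu\|,\qquad x_\nu:=z+\tfrac12y_\nu+\delta_\nu^3e\in K^\circ.$$
Then $x_\nu\pm\delta_\nu y_\nu/\|y_\nu\|\in K$, and (2) gives $\lambda_m(x_\nu)=o(\delta_\nu^2)$. By Proposition 3(i), all eigenvalues of $z+ty$ vanish for small $t$. Hence $z\pm ty\in K$, and so $y\in W$. This is impossible for a unit vector in $W^\perp$, and the claim follows.

Now let $x$ range over a bounded subset of $K$. Write $x=z+a+b$ with $a\in W$ and $b\in W^\perp$. For a small $\tau>0$ independent of $x$,
$$z+\tau b=\tfrac12\big(z+2\tau(x-z)\big)+\tfrac12(z-2\tau a)\tag{3}$$
lies in $K$. By the claim, $\ell(x)=s(b)\ge c\tau\|b\|^2$.

The point $z+a\in\operatorname{aff}F$ is within $\|b\|$ of $K$. By (a), $\operatorname{dist}(x,F)$ is therefore at most a constant times $\|b\|$. □

## 5. Thin Intersections

Theorem 6 controls one well-chosen supporting hyperplane for each face. Proposition 3 also controls all the others, and indeed all polyhedra that touch $K$.

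**Theorem 7.** *Assume $K$ is locally real-rooted. Let $P$ be a polyhedron that meets $K$ but not $K^\circ$, and let $m$ be the multiplicity of a point $z\in\operatorname{relint}(P\cap K)$. For each bounded set there is $\kappa$ such that*
$$\operatorname{dist}(x,P\cap K)\le\kappa\operatorname{dist}(x,K)^{1/2^m}\quad\text{for all }x\in P\text{ in that set}.$$

*Proof.* First assume $P\cap K=\{z\}$. We show that $\operatorname{dist}(x,K)\ge c\|x-z\|^{2^m}$ for some $c>0$ and all $x\in P$ near $z$.

If not, Lemma 2 places $(z,0,0)$ in the closure of
$$\{(x,\epsilon,\eta):x\in P,\ x+\epsilon e\in K,\ 0<\epsilon<\eta\|x-z\|^{2^m}\}.$$
This set is semianalytic near $(z,0,0)$, because $K$ is defined near $z$ by the inequalities $\sigma_j(\lambda(x))\ge0$. By the curve selection lemma [7], it contains an analytic arc issuing from that point. After rescaling the parameter, we have an integer $N$ and an arc with
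$$x(\tau)=z+\sum_{i\ge l}\tau^ix_i\in P,\qquad x(\tau)+\tau^Ne\in K$$
for small $\tau\ge0$, where $l\ge1$, $x_l\ne0$ and $N>2^ml$. Put $x_i:=0$ for $i<l$.

Let $X(\tau)$ be the average of the $N+1$ points
$$u_j:=x(j\tau/N)+2\tau^Ne,\qquad j=0,\dots,N,$$
which lie in $K^\circ$ for small $\tau>0$. The eigenvalue $\lambda_k(X(\tau))$ is a positive Puiseux series in $\tau$. Denote its order by $b_k$, so that $b_1\ge\dots\ge b_m>0$. The point $X(\tau)-2\tau^Ne$ lies in $P$, hence not in $K^\circ$, and so $b_1\ge N$.

For an integer $0\le\theta<N$, let $X_\theta(\tau)$ be the Taylor polynomial of $X(\tau)$ of degree $\theta$. It has the form $z+\sum_{i\le\theta}\gamma_i\tau^ix_i$ with $\gamma_i>0$. It lies in $P$ for small $\tau>0$. Indeed, it is a truncation of the arc $X(\tau)-2\tau^Ne$ in $P$, and truncation either keeps the leading term of the slack in a defining inequality or makes that slack zero.

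We claim that
$$b_k>2\theta\quad\Longrightarrow\quad\operatorname{null}(X_\theta(\tau))\ge k\ \text{ for small }\tau.\tag{4}$$
To see this, note that the symmetric convex set $\{d:X(\tau)\pm d\in K\}$ contains each $(u_j-u_0)/(N+1)$. By inverting a Vandermonde matrix, for each $1\le i\le N$ we find a linear combination of the $u_j-u_0$, with constant coefficients, equal to $\tau^ix_i+O(\tau^{N+1})$. So for each $y$ in $V:=\operatorname{span}\{x_1,\dots,x_\theta\}$, there are $c'>0$ and $y(\tau)\to y$ with
$$X(\tau)\pm c'\tau^\theta y(\tau)\in K.$$
If $b_k>2\theta$, Proposition 3(i) gives $\operatorname{null}(z+ty)\ge k$ for small $t$. By the identity theorem, $\operatorname{null}\ge k$ on $(z+V)\cap B'$. This proves (4).

Next, we show by induction that $b_k\ge N/2^{k-1}$. Assume this holds for some $k<m$, but $b_{k+1}<N/2^k$. Let $\theta:=\lfloor b_{k+1}\rfloor$. By (4), $X_\theta(\tau)$ has $k$ zero eigenvalues. Since $X-X_\theta=O(\tau^{\theta+1})$ and $b_{k+1}<\theta+1$, Lemma 2(c) shows that its $m-k$ largest eigenvalues are positive. So $X_\theta(\tau)$ is a point of $P\cap K$ other than $z$, a contradiction.

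Hence $b_m\ge N/2^{m-1}>2l$. By (4), all eigenvalues of $X_l(\tau)=z+\gamma_l\tau^lx_l$ vanish. Again we have a point of $P\cap K$ other than $z$. This settles the case $P\cap K=\{z\}$.

In general, let $W:=\operatorname{span}((P\cap K)-z)$. The polyhedron $P':=P\cap(z+W^\perp)$ meets $K$ only at $z$. For $x$ in a bounded subset of $P$, put $d:=\operatorname{dist}(x,K)$, and write $x=z+a+b$ with $a\in W$ and $b\in W^\perp$. By (3), for a fixed small $\tau$, the point $z+\tau b$ lies in $P'$ and is within $\tau d$ of $K$. The special case gives $\|b\|=O(d^{1/2^m})$.

Let $F$ be the face of $K$ with $z\in\operatorname{relint}F$. It contains $P\cap K$, so $z+a\in\operatorname{aff}F$. By Theorem 6(a), $z+a$ is within $O(d+\|b\|)$ of $F$. It is also within $\|b\|$ of $P$. Each inequality defining $P$ is either strict at $z$ or an equality on all of $z+W$. Consequently, moving $z+a$ toward $z$ by a distance $O(d+\|b\|)$ brings it into both $F$ and $P$. □

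The familiar chain of parabolas shows the exponent to be best possible for every $m$. Take
$$K=\{x\in\mathbb R^{m+1}:x_{i+1}\ge x_i^2,\ 1\le i\le m\},\qquad P=\{x:x_{m+1}=0\}.$$
Then $P\cap K=\{0\}$, and the origin has multiplicity at most $m$. The point $(t,t^2,\dots,t^{2^{m-1}},0)$ of $P$ is within $t^{2^m}$ of $K$.

## 6. Rational Barriers

From here on, $K$ is a closed convex cone with non-empty interior, and nothing is assumed about roots.

**Theorem 8.** *Assume one of the following:*

(a) *some homogeneous polynomial $p$ is positive and log-concave on $K^\circ$, and vanishes on $\partial K$;*

(b) *$K^\circ$ has a self-concordant barrier, with finite parameter, whose gradient is a rational map.*

*Then $K$ is nice. In particular, all faces of $K$ are exposed.*

Hyperbolicity cones satisfy (a), because $-\log p$ is convex. Condition (b) covers, for example, every self-concordant barrier of the form $\sum_ia_i\log p_i$, with polynomials $p_i$ and real weights $a_i$ of either sign.

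For $z\in K$ with $-z\notin K$, define
$$\rho_K(y):=\max\{t:y-tz\in K\},\qquad y\in K.$$
This function is concave and non-negative, and it is positive on $K^\circ$.

> The vector $z$ is *tame* for $K$ if there are polynomials $p_1$ and $p_2\not\equiv0$, and a constant $c>0$, such that $c\rho_K\le p_1/p_2\le\rho_K$ at all points of $K^\circ$ where $p_2\neq0$.

We use standard facts about semialgebraic sets [1]. In particular, a semialgebraic function of small $t>0$ either vanishes near $0$ or is asymptotic to a non-zero multiple of a rational power of $t$. Let $T_K(x)$ denote the tangent cone, that is, the closure of $\bigcup_{t>0}(K-x)/t$.

We prepare for the proof with two lemmas and a proposition.

**Lemma 9.** *Under either hypothesis of Theorem 8, $K$ is semialgebraic, and every $z\in K$ with $-z\notin K$ is tame.*

*Proof.* Fix $y\in K^\circ$, and put $\rho:=\rho_K(y)$.

Assume (a), and let $n$ be the degree of $p$. The function $p^{1/n}$ is quasi-concave and homogeneous of degree 1, hence concave. Let
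$$\phi(t):=p(y+t\rho z)/p(y),\qquad\delta:=\phi'(0)=\rho\,Dp(y)z/p(y).$$
Since $\phi(-1)=0$, concavity of $\phi^{1/n}$ gives $\delta\le n$. Being positive and concave on $(-1,\infty)$, the function $\phi^{1/n}$ is non-decreasing. Together with log-concavity, this gives $1\le\phi\le\exp(\delta)$ on $[0,1]$. All norms on the polynomials of degree at most $n$ are equivalent, so
$$1=|\phi(-1)-1|\le C_n(\exp(\delta)-1).$$
Thus $\delta$ lies between positive constants depending only on $n$. A multiple of $p(y)/(Dp(y)z)$ therefore shows $z$ to be tame.

Assume (b), with barrier $\varphi$, parameter $\vartheta$ and local norms $\|\cdot\|_y$. We use three standard facts [12, Chap. 2]:

- the open unit ball of $\|\cdot\|_y$ about $y$ lies in $K^\circ$;
- $\|z\|_y\le-D\varphi(y)z$ for $z\in K$;
- $D\varphi(y)(y'-y)\le\vartheta$ for $y'\in K$.

Applied with the boundary point $y'=y-\rho z$, they give
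$$1/\rho\le-D\varphi(y)z\le\vartheta/\rho.$$
So $z$ is tame.

In both cases, a non-zero polynomial vanishes on $\partial K$. In case (a) it is $p$. In case (b) it is a common denominator for the gradient, which blows up at the boundary. Hence $K$ is the closure of a union of components of the complement of an algebraic set, and is semialgebraic. □

The following proposition is the heart of the matter. In the language of [16], its conclusion is tangential exposure.

**Proposition 10.** *Assume $K$ is semialgebraic, $F$ is a face, and $z\in\operatorname{relint}F$ is tame. Then for every $x\in F$,*
$$T_K(x)\cap\operatorname{span}F=T_F(x).$$

*Proof.* The inclusion "$\supseteq$" is clear. Assume some $u\in T_K(x)\cap\operatorname{span}F$ lies outside $T_F(x)$. Let $a>0$ be the least number for which $v:=u+az$ lies in $T_F(x)$. Choose $e\in K^\circ$ with $p_2(x+e)\ne0$, and write $\rho$ for $\rho_K$.

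The distances from $x+tv$ to $F$ and from $x+tu$ to $K$ are $o(t)$. Being semialgebraic, they are $O(t^{1+2\gamma})$ for some $\gamma>0$. Thus, for small $t>0$,
$$x+tv+t^{1+\gamma}z\in F,\qquad x+tu+t^{1+\gamma}e\in K.\tag{5}$$

Fix an irrational $\alpha\in(1,1+\gamma)$. For $\beta>\alpha$ and a vector $s=(s_1,s_2,s_3)$ with positive coordinates, put
$$y_s(t):=x+s_1t\,v+s_2t^\alpha z+s_3t^\beta e.$$
By (5), this point lies in $K^\circ$ for small $t>0$.

Neither $p_1$ nor $p_2$ vanishes at $x+e$. So $p_1(x+\xi_1v+\xi_2z+\xi_3e)$ and $p_2(x+\xi_1v+\xi_2z+\xi_3e)$ are non-zero polynomials in $\xi$. For each of them, take the least weight of a monomial, giving $\xi_1,\xi_2,\xi_3$ the weights $1,\alpha,\beta$. Let $\omega(\beta)$ be the first minimum minus the second. It is a continuous function of $\beta$.

Call $\beta$ generic if $1,\alpha,\beta$ are linearly independent over $\mathbb Q$. For generic $\beta$, each minimum is attained by a single monomial. Hence, as $t\downarrow0$,
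$$\frac{p_1}{p_2}(y_s(t))\sim C\,s_1^is_2^js_3^k\,t^{\omega(\beta)},\qquad\omega(\beta)=i+j\alpha+k\beta,\tag{6}$$
where the constant $C>0$ and the *integers* $i,j,k$ do not depend on $s$.

Now we use that $\rho$ is concave and non-negative. Let $R\ge1$. The point $y_{(1,1,1)}$ lies between $x$ and $y_{(R,R,R)}$. The point $y_{(R,1,1)}$ is the midpoint of $y_{(1,1,1)}$ and $y_{(2R-1,1,1)}$. So for small $t$,
$$\rho(y_{(R,R,R)})\le R\,\rho(y_{(1,1,1)}),\qquad\rho(y_{(R,1,1)})\ge\tfrac12\rho(y_{(1,1,1)}).$$
By tameness and (6), we obtain $R^{i+j+k}\le R/c$ and $R^i\ge c/2$. As $R$ is arbitrary, $i+j+k\le1$ and $i\ge0$. Likewise $j\ge0$ and $k\ge0$.

Therefore $\omega(\beta)\in\{0,1,\alpha,\beta\}$ for generic $\beta$, and by continuity for all $\beta>\alpha$. These four values are distinct, so a single one of the four formulas holds on all of $(\alpha,\infty)$.

To finish, we test small and large generic values of $\beta$, with $y:=y_{(1,1,1)}(t)$.

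If $\beta<1+\gamma$, then (5) gives
$$y-atz=x+tu+t^\beta e+t^\alpha z\in K.$$
Thus $\rho(y)\ge at$, and $\omega(\beta)\le1$. It follows that $\omega\le1$ on all of $(\alpha,\infty)$.

On the other hand, fix a rational $\alpha'\in(1,\alpha)$. By minimality of $a$, the point $x+tv-t^{\alpha'}z$ of $\operatorname{span}F$ is not in $F$, and hence not in $K$. Its distance to $K$ is semialgebraic in $t$, so it exceeds $t^N$ for some $N$ and all small $t$. If $\beta>N$, then
$$x+tv-t^{\alpha'}z+t^\beta e\notin K.$$
Thus $\rho(y)<t^\alpha+t^{\alpha'}$, and $\omega(\beta)\ge\alpha'>1$. This is a contradiction. □

Tameness passes to tangent cones, much as hyperbolicity does (cf. [17]).

**Lemma 11.** *If $z$ is tame for $K$, $x\in K$, and $-z\notin T:=T_K(x)$, then $z$ is tame for $T$.*

*Proof.* Let $v\in T^\circ$. For small $t>0$ we have $x+tv\in K^\circ$, and
$$\rho_K(x+tv)/t=\max\{s:v-sz\in(K-x)/t\}\le\rho_T(v).$$
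If $0<s<\rho_T(v)$, then $v-sz\in T^\circ$, so $v-sz\in(K-x)/t$ for small $t$. Hence $\rho_K(x+tv)/t\to\rho_T(v)$.

Let $q_1(v)$ and $q_2(v)$ be the lowest non-zero homogeneous parts of $v\mapsto p_1(x+v)$ and $v\mapsto p_2(x+v)$. At points $v\in T^\circ$ with $q_1(v)q_2(v)\ne0$, divide the tameness inequalities at $x+tv$ by $t$, and let $t\downarrow0$. We find that $\deg q_1=\deg q_2+1$ and
$$c\rho_T(v)\le q_1(v)/q_2(v)\le\rho_T(v).$$
So the pair $q_1^2$, $q_1q_2$ shows $z$ to be tame for $T$. □

*Proof of Theorem 8.* Let $L$ be the lineality space of $K$. The face $L$ poses no problem. By Lemma 9, it suffices to prove the following for all semialgebraic $K$: if $F$ is a face and $z\in\operatorname{relint}F$ is tame, then every functional $\sigma$ on $S:=\operatorname{span}F$ that is non-negative on $F$ extends to an element of $K^*$. Following [16, Thm. 3], we use induction on the codimension of $L$.

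The functionals in question form a pointed cone $F^*$ of dimension $\dim S-\dim L$. If this dimension is 1, then $F^*$ is generated by the restriction of any element of $K^*$ that is positive at $z$, and we are done. This covers the start of the induction.

Otherwise, each element of $F^*$ is a sum of two elements of its relative boundary. So we may assume that $\sigma\ne0$ and that $\sigma(x)=0$ for some $x\in F\setminus L$. Let $T:=T_K(x)$. By Proposition 10, $\sigma$ is non-negative on $T_F(x)=T\cap S$. Since $\sigma(z)>0$, we have $-z\notin T$. By Lemma 11, $z$ is tame for the semialgebraic cone $T$.

Let $F'$ be the face of $T$ with $z\in\operatorname{relint}F'$. As $z$ is interior to $T\cap S$ relative to $S$, we have $T\cap S=F'\cap S$ and $S\subseteq\operatorname{span}F'$. Because $S$ meets $\operatorname{relint}F'$, the Hahn–Banach theorem extends $\sigma$ to a functional on $\operatorname{span}F'$ that is non-negative on $F'$.

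The lineality space of $T$ contains both $L$ and $x$. By the inductive hypothesis, $\sigma$ extends further to an element of $T^*$. Since $K\subseteq T$, this element lies in $K^*$.

Thus $K$ is nice. Nice cones are facially exposed [14, Thm. 3]. □

Nie [19, Thm. 4.2] showed that the cone of non-negative forms of even degree $d\ge4$, in at least two variables, has no barrier of the form $-\log(\text{polynomial})$. Among self-concordant barriers, Theorem 8 excludes many more.

**Corollary 12.** *For forms of even degree $d\ge4$ in at least two variables, neither the cone of non-negative forms nor the cone of sums of squares has a self-concordant barrier with rational gradient.*

*Proof.* The form $x_1^d$ spans an extreme ray of both cones. Consider a functional that is non-negative on squares and vanishes at $x_1^d$. By the Cauchy–Schwarz inequality, it vanishes at every multiple of $x_1^{d/2}$ of degree $d$, in particular at the square $x_1^{d-2}x_2^2$. So the ray is not exposed. □

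## 7. Of Sharpness

One might hope that Theorems 6 and 8 are cases of a single theorem, with the conclusion of the first and the hypothesis of the second. We have seen that quadratic growth fails for the cone bounded by $x_3^4-x_1^4-x_2^4$. Amenability fails too. The example below has the least possible dimension, since facially exposed cones of dimension three are amenable [9].

**Proposition 13.** *Let $q:=x^4t^4(wt+x^2)$, and let*
$$K:=\{(x,t,w,\theta)\in\mathbb R^4:\ x,t,w\ge0,\ \theta^{10}\le q\}.$$
*Then $K$ is a convex cone satisfying hypothesis (a) of Theorem 8, with $p=w\,(q-\theta^{10})$. Its face $F:=K\cap\{w=0\}$ is not amenable.*

*Proof.* Within the non-negative orthant, the set $\{q\ge1\}$ is the epigraph of $\max\{\psi,0\}$ over $x,t>0$, where
$$\psi:=\psi_1-\psi_2,\qquad\psi_1:=x^{-4}t^{-5},\qquad\psi_2:=x^2t^{-1}.$$
Multiplied on both sides by $\operatorname{diag}(x,t)$, the Hessian of $\psi$ becomes
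$$(\psi_1-\psi_2)\begin{bmatrix}20&20\\20&30\end{bmatrix}+\psi_2\begin{bmatrix}18&22\\22&28\end{bmatrix}.$$
Both matrices are positive definite. So $\psi$ is convex near every point where $\psi\ge0$. Hence $\max\{\psi,0\}$ is locally convex, and therefore convex.

Since $q$ is homogeneous of degree 10, it follows that $g:=q^{1/10}$ is concave on the orthant. Thus $K=\{|\theta|\le g\}$ is a convex cone.

Within $K$, the set $\{q-\theta^{10}\ge1\}$ equals $\{g\ge(1+\theta^{10})^{1/10}\}$, which is convex. By homogeneity, $(q-\theta^{10})^{1/10}$ is concave on $K^\circ$. So $p$ is log-concave there. Clearly, $p$ is positive on $K^\circ$ and vanishes on $\partial K$.

The face $F$ is given by $w=0$, $x,t\ge0$ and $\theta^{10}\le x^6t^4$. For small $\delta>0$, consider
$$y_\delta:=\big(\delta,\,1,\,0,\,(2\delta^6)^{1/10}\big)\in\operatorname{span}F.$$
Raising $w$ to $\delta^2$ puts this point in $K$, so $\operatorname{dist}(y_\delta,K)\le\delta^2$. However, all points within $\delta/10$ of $y_\delta$ satisfy
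$$\theta^{10}\ge(2-o(1))\,\delta^6,\qquad x^6t^4\le(1.1^6+o(1))\,\delta^6.$$
Since $1.1^6<2$, we have $\operatorname{dist}(y_\delta,F)\ge\delta/10$ for small $\delta$. □

The first example of a nice cone that is not amenable, also of dimension four, was given in [9].

## References

[1] J. Bochnak, M. Coste and M.-F. Roy, *Real algebraic geometry*, Springer, Berlin, 1998.

[2] M. D. Bronshtein, Smoothness of roots of polynomials depending on parameters, Siberian Math. J. **20** (1979), 347–352.

[3] L. Ding, H. Lu and J. Yang, On the local linear convergence of operator splitting methods for conic programming, arXiv:2608.16054.

[4] L. Gårding, Local hyperbolicity, Israel J. Math. **13** (1972), 65–81.

[5] J. W. Helton and V. Vinnikov, Linear matrix inequality representation of sets, Comm. Pure Appl. Math. **60** (2007), 654–674.

[6] K. Kurdyka and L. Paunescu, Hyperbolic polynomials and multiparameter real-analytic perturbation theory, Duke Math. J. **141** (2008), 123–149.

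[7] S. Łojasiewicz, *Ensembles semi-analytiques*, IHES notes, 1965.

[8] B. F. Lourenço, Amenable cones: error bounds without constraint qualifications, Math. Program. **186** (2021), 1–48.

[9] B. F. Lourenço, V. Roshchina and J. Saunderson, Amenable cones are particularly nice, SIAM J. Optim. **32** (2022); arXiv:2011.07745.

[10] B. F. Lourenço, V. Roshchina and J. Saunderson, Hyperbolicity cones are amenable, Math. Program. **204** (2024), 753–764.

[11] T. Netzer, D. Plaumann and M. Schweighofer, Exposed faces of semidefinitely representable sets, SIAM J. Optim. **20** (2010), 1944–1955.

[12] Y. Nesterov and A. Nemirovskii, *Interior-point polynomial algorithms in convex programming*, SIAM, Philadelphia, 1994.

[13] OpenAI, A nonspectrahedral hyperbolicity cone, preprint, github.com/openai/math, 2026.

[14] G. Pataki, On the connection of facially exposed and nice cones, J. Math. Anal. Appl. **400** (2013), 211–221.

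[15] J. Renegar, Hyperbolic programs, and their derivative relaxations, Found. Comput. Math. **6** (2006), 59–79.

[16] V. Roshchina and L. Tunçel, Facially dual complete (nice) cones and lexicographic tangents, SIAM J. Optim. **29** (2019); arXiv:1704.06368.

[17] J. Saunderson and V. Chandrasekaran, Terracini convexity, arXiv:2010.00805.

[18] J. F. Sturm, Error bounds for linear matrix inequalities, SIAM J. Optim. **10** (2000), 1228–1248.

[19] J. Nie, Discriminants and nonnegative polynomials, J. Symbolic Comput. **47** (2012), 167–191.
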